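\documentclass{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Actuator Overhead of Attaining\\the Optimal Reachable Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy actuator placement is usually justified by the submodularity of the log determinant of the controllability Gramian. That guarantee presupposes controllability and allows a large loss of reachable volume. We determine, to leading order, how many actuators an efficient algorithm needs to attain the \emph{full} volume of the best $k$ actuators in a linear system. If the installed actuators give controllability and the best $k$ enlarge the Gramian by a factor of at most $\kappa$, the ordinary greedy algorithm needs at most $(1+o(1))k\ln\ln\kappa$ steps as $\kappa\to\infty$, in any state dimension $n$. With no assumption on conditioning or installed actuators, a polynomial time algorithm for rational data needs at most $(1+o(1))k\ln\rho$ actuators as $\rho\to\infty$, where $\rho$ is the smaller of $n/k$ and the largest rank of a single actuator's Gramian. Both leading terms are optimal unless P${}={}$NP. The upper bounds extend to actuators with individual convex limits, such as saturation, although the log volume is then not submodular. In that case $\kappa$ acquires a factor $n$ and the algorithms need a volume oracle. For polyhedral limits in discrete time, the second bound holds in randomized polynomial time with any fixed relative loss of volume.
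\end{abstract}

\section{Introduction}
The volume of the set of states that a system can reach with limited inputs is a classical measure of controllability. When the input energy is limited, this set is an ellipsoid whose volume is determined by the determinant of the controllability Gramian. Cortesi, Summers and Lygeros \cite{cortesi,summers} proved that the log determinant is a submodular function of the actuator set. The greedy algorithm therefore obtains a fraction $1-1/e$ of the best possible increase of this metric \cite{nwf}.

This leaves three difficulties. First, the guarantee concerns a logarithm. In one experiment in \cite{cortesi}, a greedy placement scores 98\% in the log determinant metric but only about 68\% in volume. Second, the guarantee requires a system that is already controllable. Otherwise \cite{cortesi} proposes a two-stage heuristic, and asks how rank constraints could be incorporated. Third, many actuators are limited in amplitude, rate or sign. The reachable set is then a Minkowski sum of convex sets, and the log volume of such sums is not submodular \cite{fmz}, even for zonoids \cite{skorupinski}.

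With exactly $k$ actuators one cannot expect to guarantee any fraction of the optimal volume, since it is NP-hard to decide whether that volume is positive \cite{olshevsky14}. We therefore ask for the full volume of the best $k$ actuators, and measure an algorithm by its \emph{overhead}, the number of actuators it uses divided by $k$. Each candidate may be used once. For energy limited inputs our results are the following.
\begin{enumerate}
\item If the installed actuators give controllability and the best $k$ candidates enlarge the Gramian by a factor of at most $\kappa\geq e^3$, the greedy algorithm has overhead at most $\ln\ln\kappa+O(\ln\ln\ln\kappa)$, independently of the dimension $n$ (Theorem~\ref{thm:greedy}).
\item Without these assumptions, a different algorithm has overhead at most $\ln\rho+O(\ln\ln\rho)$. Here $\rho=\max\{3,\min\{r,n/k\}\}$, and $r$ is the largest dimension that one candidate controls. The algorithm runs in polynomial time on rational data (Theorem~\ref{thm:general} and Corollary~\ref{cor:poly}).
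\item Both leading terms are optimal for polynomial time algorithms unless P${}={}$NP (Theorem~\ref{thm:hard}).
\end{enumerate}
The lower bound for item 2 holds even for algorithms that only have to achieve controllability. Thus, in the worst case and to leading order, optimal volume costs no more actuators than the rank constraint alone. Theorems~\ref{thm:greedy} and~\ref{thm:general} also cover individual convex input limits, given a volume oracle and with an extra factor $n$ in $\kappa$.

The closest earlier result is that of Tzoumas, Rahimian, Pappas and Jadbabaie \cite{tzoumas}, who applied Wolsey's analysis of submodular cover \cite{wolsey} to a regularized log determinant. Their overhead is logarithmic in $n$, and also depends on the numerical data and on the tolerance with which the volume requirement is met. Olshevsky \cite{olshevsky14} gave logarithmic upper and lower bounds for controllability alone. For rank one matrices, determinant maximization is well developed; see \cite{nikolov,singhxie,madan} and, for partition constraints, \cite{sunvondrak,bansalxu}. These works keep the budget and lose a factor in volume. A doubly logarithmic dependence on the starting design appears in the greedy analysis of \cite{madan}, which allows repetitions. For the nonmetric $k$-median problem, which is closely related to the case of diagonal Gramians, Young \cite{young} attains the optimal cost with overhead $1+2\ln(n/k)$. We do not use the submodularity of the negative trace of the inverse Gramian stated in \cite{cortesi}, which fails in general \cite{olshevsky18}.

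Section~II defines the two input models. Section~III contains the main results and their proofs, and Section~IV gives two examples.

\section{Volumetric Controllability Measures}

\subsection{Linear System Dynamics}
Consider
\[
\dot x(t)=Ax(t)+B_0u_0(t)+\sum_{a\in S}b_au_a(t),\qquad x(0)=0,
\]
with $x(t)\in\mathbb{R}^n$. The possibly empty matrix $B_0$ describes the installed actuators, and $S$ is chosen from a set $V$ of $M\geq2$ candidates. We describe each input model by a function $P(z)$ of weights $z\in\mathbb{R}_+^V$.

\subsubsection{Energy model}
Let $A$ be stable, and let $W_0$ and $W_a$ be the controllability Gramians of $B_0$ and $b_a$. The states reachable with unit total energy form an ellipsoid with volume proportional to $\sqrt{\det W_S}$, where $W_S=W_0+\sum_{a\in S}W_a$. We put
\[
P(z)=\det\Big(W_0+\sum_{a\in V}z_aW_a\Big),\qquad r=\max_{a\in V}\rk W_a .
\]

\subsubsection{Convex model}
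Fix a finite horizon, and restrict each input signal to its own nonempty bounded convex set. Let $K_0$ and $K_a$ be the closures of the sets reachable through $B_0$ alone and through $b_a$ alone. The closed reachable set of the placement $S$ is $K_S=K_0+\sum_{a\in S}K_a$. We put
\[
P(z)=\vol\Big(K_0+\sum_{a\in V}z_aK_a\Big),\qquad r=\max_{a\in V}\dim K_a .
\]

Our upper bounds use only that the matrices are positive semidefinite, or that the sets are nonempty, compact and convex. They therefore apply also to discrete time and to reachable outputs and, in the energy model, to observability Gramians.

\subsection{Notation}
In both models let $F=\ln P$, with $\ln0=-\infty$. Let $\one_S$ be the indicator vector of $S$, and let $f(S)=F(\one_S)$. When $f(S)$ is finite, the best marginal gain is
\[
g(S)=\max_{a\in V}\,f(S\cup\{a\})-f(S).
\]
The greedy algorithm starts from $S_0=\emptyset$ and obtains $S_{t+1}$ from $S_t$ by adding a new element with gain $g(S_t)$.

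\section{Optimal Actuator Placement}

\subsection{Basic Properties of the Volume}
In both models, $P$ is a polynomial with nonnegative coefficients. It has total degree at most $n$ and degree at most $r$ in each variable, and $F$ is concave on $\mathbb{R}^V_+$. For the energy model this follows from the Cauchy--Binet formula and the concavity of $\ln\det$. For the convex model it follows from Minkowski's theorem on mixed volumes and the Brunn--Minkowski inequality \cite{schneider}.

In particular, $F$ is nondecreasing and $P$ is convex along nonnegative directions. Let $P(z)>0$. Jensen's inequality, applied to the monomials of $P$, gives
\begin{equation}\label{eq:logconvex}
F\big((z_ae^{u_a})_{a\in V}\big)\geq F(z)+\sum_{a\in V}u_az_a\,\partial_aF(z)
\end{equation}
for all $u\in\mathbb{R}^V$. For $y\in\mathbb{R}^V_+$, the function $\phi(s)=F(z+sy)-F(z)$ is concave and $e^\phi$ is convex on $s\geq0$. Hence
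\begin{equation}\label{eq:line}
\begin{gathered}
\phi(s)\leq s\,\phi(1)\quad(s\geq1),\qquad \phi(s)\leq s\,\phi'(0),\\
\phi'(0)\leq e^{\phi(1)}-1 .
\end{gathered}
\end{equation}

The following tool takes the place of submodularity. Its proof follows the mass transport approach to mixed volumes of \cite{gromov,adm}, in the form used for reverse inequalities by Lehmann and Xiao \cite{lehmannxiao}.

\begin{lemma}\label{lem:dilate}
In both models, if $P(z)>0$ and $y_1,\dots,y_j\in\mathbb{R}_+^V$, then
\[
F\Big(z+\sum_iy_i\Big)-F(z)\leq\sum_i\big[F(z+e\,y_i)-F(z)\big].
\]
\end{lemma}
\begin{proof}
For $X_1,\dots,X_j\succeq0$ we have
\begin{equation}\label{eq:logdet}
\ln\det\Big(I+\sum_iX_i\Big)\leq\sum_i\ln\det(I+X_i).
\end{equation}
This is the submodularity of \cite{cortesi}. It holds because $\det(Y+X)/\det Y=\det(I+X^{1/2}Y^{-1}X^{1/2})$ is nonincreasing in $Y\succ0$. It proves the lemma in the energy model, even without the factor $e$.

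In the convex model, let $Q_0,\dots,Q_j$ be compact convex sets with $\vol Q_0>0$, and let $Q$ be their sum. We must show that
\begin{equation}\label{eq:bodies}
\frac{\vol Q}{\vol Q_0}\leq\prod_{i=1}^j\frac{\vol(Q_0+eQ_i)}{\vol Q_0}.
\end{equation}
By continuity of volume we may assume that all $Q_i$ are polytopes. We use two standard facts \cite{mccann}, \cite[Chs.~2 and~4]{villani}, in which $D^2$ denotes the almost everywhere defined Hessian of a convex function.
\begin{itemize}
\item For a positive probability density $q$ on $\mathbb{R}^n$, there is a convex $\psi\colon\mathbb{R}^n\to\mathbb{R}$ with $\nabla\psi\in Q_0$ and $\det D^2\psi=q\vol Q_0$ almost everywhere.
\item If $\chi\colon\mathbb{R}^n\to\mathbb{R}$ is convex and $\nabla\chi$ lies almost everywhere in a compact convex set $K$, then $\int\det D^2\chi\leq\vol K$.
\end{itemize}

Let $\varphi_i(\xi)=\ln\sum_p e^{p^T\xi}$, where $p$ runs over the vertices of $Q_i$. This function is smooth and convex, with gradient in $Q_i$. The sum $\varphi=\sum_{i=0}^j\varphi_i$ has the same form for a finite set of points with convex hull $Q$, so $\nabla\varphi$ is a diffeomorphism onto the interior of $Q$. Thus $q=\det D^2\varphi/\vol Q$ is a positive probability density. Take $\psi$ from the first fact and define, for $0\leq i\leq j$,
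\[
X_i=(D^2\psi)^{-1/2}\,D^2\varphi_i\,(D^2\psi)^{-1/2}\succeq0 .
\]
With $X=X_1+\dots+X_j$, we have $\det(X_0+X)=\vol Q/\vol Q_0$ almost everywhere. Let $\mathbb{E}$ denote expectation under $q$. The second fact, applied to $\psi+s\varphi_i$ with $s>0$, gives
\begin{equation}\label{eq:transport}
\mathbb{E}\det(I+sX_i)\leq\vol(Q_0+sQ_i)/\vol Q_0 .
\end{equation}
For $i=0$ this implies $1+s\,\mathbb{E}\tr X_0\leq(1+s)^n$, and so $\mathbb{E}\tr X_0\leq n$.

Let $\nu_l$ be the eigenvalues of $X$, and obtain $Y\succeq I$ from $X$ by replacing them with $\max\{1,\nu_l\}$. The tangent bound for $\ln\det$ at $Y$ gives
\begin{align*}
&\ln\det(X_0+X)\leq\ln\det Y+\tr\big(Y^{-1}(X_0+X)\big)-n\\
&\quad\leq\tr X_0-n+\sum_l\big(\ln\max\{1,\nu_l\}+\min\{1,\nu_l\}\big)\\
&\quad\leq\tr X_0-n+\ln\det(I+eX).
\end{align*}
The last step uses $e^\nu\leq1+e\nu$ for $0\leq\nu\leq1$. Now apply \eqref{eq:logdet} to the last term and take expectations. Jensen's inequality and \eqref{eq:transport} with $s=e$ yield \eqref{eq:bodies}.
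\end{proof}

Lemma~\ref{lem:dilate} and \eqref{eq:line} imply that, for finite $f(S)$ and any $U\subseteq V$,
\begin{equation}\label{eq:weak}
f(S\cup U)-f(S)\leq e\,|U|\,g(S).
\end{equation}

\subsection{Greedy Placement in a Controllable System}
In this subsection the installed actuators give a positive volume, so $f(\emptyset)$ is finite.

\begin{definition}
A set $O\subseteq V$ is \emph{$\kappa$-bounded} if $W_O\preceq\kappa W_0$ in the energy model, or if a translate of $\sum_{a\in O}K_a$ lies in $(\kappa/n)K_0$ in the convex model.
\end{definition}

For $H\geq3$ we write
\[
\Psi(H)=\ln H+3\ln\ln H+36 .
\]

\begin{theorem}\label{thm:greedy}
In either model, let $f(\emptyset)$ be finite and let $\kappa\geq e^3$. For every $\kappa$-bounded set $O$, the greedy algorithm satisfies $f(S_t)\geq f(O)$ for some $t\leq|O|\,\Psi(\ln\kappa)$.
\end{theorem}

The algorithm depends on neither $O$ nor $\kappa$, so one greedy ordering serves all budgets.

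Submodularity alone shows only that the gap to $f(O)$ decays geometrically. The gap closes because volume does not saturate: the greedy choices can make an actuator of $O$ nearly useless only by supplying more volume than that actuator would have supplied. Inequality \eqref{eq:key} below makes this precise.

We prove a slightly more general statement, which the next subsection also needs. Put $\omega=1-1/M$. Call a sequence $\emptyset=S_0\subset S_1\subset\dots\subset S_M$ \emph{near-greedy} if each step adds one element and gains at least $\omega\,g(S_t)$.

\begin{lemma}\label{lem:greedy}
Let $-\infty<f(\emptyset)<f^*\leq f(O)$, $|O|=k$ and $H\geq3$. For a near-greedy sequence put $\gamma_t=f^*-f(S_t)$.
\begin{itemize}
\item[(a)] We have $\gamma_t\leq\gamma_0/H$ for some $t\leq k\Psi(H)$.
\item[(b)] If $O$ is $e^H$-bounded, then $\gamma_t\leq0$ for some $t\leq k\Psi(H)$.
\end{itemize}
\end{lemma}
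\begin{proof}
We treat both parts together. Let $t_2\leq M$ be the first time at which the stated inequality holds, so that $\gamma_t>0$ for $t<t_2$. Put $g_t=g(S_t)$ and
\[
\Gamma_t=f(S_t\cup O)-f(S_t).
\]
The surplus $\Gamma_t-\gamma_t=f(S_t\cup O)-f^*$ is nonnegative and nondecreasing. Let $t_1$ be the first time at which $\Gamma_t\geq2\gamma_t$ or $t=t_2$.

\emph{1) The steps after $t_1$.}
For $t_1\leq t<t_2$ the surplus is at least $\gamma_{t_1}$, so \eqref{eq:weak} gives $g_t\geq\gamma_{t_1}/(ek)$. Since $\gamma_{t_2-1}>0$,
\begin{equation}\label{eq:late}
\omega(t_2-t_1-1)\leq ek .
\end{equation}
It remains to bound $t_1$, and we may assume $t_1\geq1$. For $t<t_1$ we have $\gamma_t\leq\Gamma_t\leq2\gamma_t$.

\emph{2) Comparing two times.}
For $U\subseteq O$ let
\[
m_t(U)=\sum_{o\in U}\partial_oF(\one_{S_t\cup O}).
\]
Let $t\leq t'<t_1$ and $U\subseteq O\setminus S_{t'}$. Using \eqref{eq:logconvex}, monotonicity and \eqref{eq:line} in turn,
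\begin{align*}
f(S_t\cup O)+m_t(U)&\leq F\big(\one_{S_t\cup O}+(e-1)\one_U\big)\\
&\leq F\big(\one_{S_{t'}}+e\,\one_{O\setminus S_{t'}}\big)\\
&\leq f(S_{t'})+e\,\Gamma_{t'} .
\end{align*}
Since $f(S_{t'})<f^*\leq f(S_t\cup O)$, it follows that $m_t(U)\leq2e\gamma_{t'}$.

For $o\in O$, let $\tau_o$ be the last time $t<t_1$ with $o\notin S_t$, and put $y_o=\gamma_{\tau_o}$. For a nonempty $U\subseteq O\setminus S_t$ we may take $t'=\min_{o\in U}\tau_o$. This gives
\begin{equation}\label{eq:key}
m_t(U)\leq2e\max_{o\in U}y_o .
\end{equation}

\emph{3) The use of boundedness.}
In part (b), put $\kappa=e^H$. For $U\subseteq O$ and $\phi(s)=F(\one_{S_t}+s\one_U)-f(S_t)$, we claim that
\begin{equation}\label{eq:kappa}
\phi'(0)\leq\kappa\,\phi(1).
\end{equation}
In the energy model, the eigenvalues $\nu_l$ of $W_{S_t}^{-1}\sum_{a\in U}W_a$ lie in $[0,\kappa-1]$. We have $\phi'(0)=\sum_l\nu_l$ and $\phi(1)=\sum_l\ln(1+\nu_l)$, so the claim follows from $\nu\leq(1+\nu)\ln(1+\nu)$.

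In the convex model, a translate of $\sum_{a\in U}K_a$ lies in $(\kappa/n)K_{S_t}$. Hence $\phi(s)\leq n\ln(1+s\kappa/n)$ and $\phi'(0)\leq\kappa$. This proves \eqref{eq:kappa} if $\phi(1)\geq1$. Otherwise \eqref{eq:line} gives $\phi'(0)\leq(e-1)\phi(1)$.

\emph{4) The gain of one step.}
Set
\[
L=\ln H,\qquad h=17(L+1),\qquad\alpha=H+\ln h .
\]
At time $t<t_1$, divide $O\setminus S_t$ into three classes:
\begin{align*}
O_1(t)&:\quad y_o>\gamma_t/h,\\
O_2(t)&:\quad \gamma_t/(h\alpha)<y_o\leq\gamma_t/h,\\
O_3(t)&:\quad y_o\leq\gamma_t/(h\alpha).
\end{align*}
Let $w=\one_{S_t}+\one_{O_1}+e^{-1}\one_{O_2}+e^{-\alpha}\one_{O_3}$. By \eqref{eq:logconvex} and \eqref{eq:key},
\[
f(S_t\cup O)-F(w)\leq m_t(O_2)+\alpha\,m_t(O_3)\leq4e\gamma_t/h .
\]
Apply Lemma~\ref{lem:dilate} at $\one_{S_t}$, with one increment for each element of $O_1\cup O_2$ and a single increment for $O_3$. With \eqref{eq:line} this gives
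\[
F(w)-f(S_t)\leq\big(e|O_1|+|O_2|\big)g_t+\phi(e^{1-\alpha}),
\]
where $\phi(s)=F(\one_{S_t}+s\one_{O_3})-f(S_t)$. In part (a) every $y_o$ exceeds $\gamma_0/H$, so $O_3$ is empty and the last term is zero. In part (b), \eqref{eq:line} and \eqref{eq:kappa} bound it by $e^{1-\alpha}\kappa\Gamma_t\leq2e\gamma_t/h$. Add the two inequalities, and use $\gamma_t\leq\Gamma_t$ and $6e/h\leq1/(L+1)$. Since $\omega g_t\leq\gamma_t-\gamma_{t+1}$, we obtain
\begin{equation}\label{eq:step}
\frac{\omega L}{L+1}\leq\big(e|O_1(t)|+|O_2(t)|\big)\frac{\gamma_t-\gamma_{t+1}}{\gamma_t}.
\end{equation}

\emph{5) Summation.}
Fix $o\in O$ and $c>1$. Consider the times $t\leq\min\{\tau_o,t_1-2\}$ with $\gamma_t<cy_o$. Over these times, the sum of $(\gamma_t-\gamma_{t+1})/\gamma_t$ is at most $1+\ln c$. Indeed, each term with $t<\tau_o$ is at most $\ln(\gamma_t/\gamma_{t+1})$, and these bounds telescope to at most $\ln c$. The term $t=\tau_o$, if present, is at most $1$.

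Write $e|O_1|+|O_2|=(e-1)|O_1|+|O_1\cup O_2|$ and sum \eqref{eq:step} over $0\leq t\leq t_1-2$. The preceding bound with $c=h$ and $c=h\alpha$ yields
\[
\omega(t_1-1)\leq k(1+1/L)\Theta,\qquad\Theta=\ln\alpha+e(1+\ln h).
\]
For $H\geq3$ we have $L\geq1$, $h\leq34L$ and $\alpha\leq eH$. Hence $\Theta\leq L+e\ln L+14\leq16L$. Finally, $t_2\leq M$ implies $t_2\leq\omega(t_2-2)+3$. Together with \eqref{eq:late}, this gives
\[
t_2\leq k(\Theta+16+e)+3\leq k\Psi(H).
\]
\end{proof}

\textit{Proof of Theorem \ref{thm:greedy}:}
If $f(O)=f(\emptyset)$, take $t=0$. Otherwise apply Lemma~\ref{lem:greedy}(b) with $f^*=f(O)$ and $H=\ln\kappa$. \hfill$\blacksquare$

\subsection{Placement Without Initial Controllability}
We now allow $f(\emptyset)=-\infty$ and make no assumption on conditioning. The greedy algorithm can then have overhead $n/4$, as Section~\ref{sec:bad} shows. For $k\geq1$ put
\begin{gather*}
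\rho=\max\{3,\min\{r,n/k\}\},\\
N(k)=k\,(\ln\rho+5\ln\ln\rho+c_1),
\end{gather*}
where $c_1$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:general}
In either model, let $0<v\leq P(\one_V)$ and $0<\eps\leq1$. Suppose that $F$ can be evaluated with additive error at most $\eta=\eps/(100M^2)$, with the value $-\infty$ reported exactly. There is a deterministic algorithm that uses a number of evaluations polynomial in $M$ and $\ln(1/\eps)$ and returns a set $S$ with
\[
P(\one_S)\geq e^{-\eps}v\qquad\text{and}\qquad|S|\leq N(k)
\]
for every $k\geq1$ such that some set $O$ of size $k$ has $P(\one_O)\geq v$.
\end{theorem}

The size bound does not depend on $\eps$. Since there are finitely many placements, a sufficiently small $\eps$ gives $P(\one_S)\geq v$ exactly.

The algorithm repeatedly compresses a placement $R$ that meets the target. A weakened copy of $R$ serves as a temporary installed system, to which Lemma~\ref{lem:greedy} applies, and is then rounded away. Three ideas are borrowed. Repeated compression of a feasible solution goes back to \cite{rsv}. The weakening plays the role of the capped costs used for $k$-median in \cite{young}. The final exchanges are those of experimental design \cite{fedorov,madan}.

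Put $f^*=\ln v$, and write $\tilde F$ and $\tilde f$ for the evaluated values. Call $S$ \emph{accepted} if $\tilde f(S)\geq f^*-\eps/2$. An accepted set has $f(S)\geq f^*-\eps$, and any other set has $f(S)<f^*-\eps/4$.

A \emph{compression run} takes an accepted set $R$ and positive integers $k$ and $\mu$. It sets
\[
x=\lceil|R|/k\rceil,\qquad\theta=3^{(x+1)\mu},\qquad\delta=1/(x\theta),
\]
and performs four steps.
\begin{enumerate}
\item \emph{Weaken.} Set $z=\delta\one_R$.
\item \emph{Cover.} While $\tilde F(z)<f^*-2k\mu$, raise one more coordinate of $z$ to $1$, choosing the one that gives the largest $\tilde F$. Let $G$ be the set of raised coordinates.
\item \emph{Round.} For each $a\in R\setminus G$ in turn, let $z^0$ and $z^1$ be $z$ with $z_a$ replaced by $0$ and by $1$. Move to $z^1$ if $\tilde F(z^1)-\ln\theta>\tilde F(z^0)$, and to $z^0$ otherwise. Let $J$ be the set of coordinates rounded up, and put $S=G\cup J$.
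\item \emph{Finish.} Repeat the following until $S$ is accepted. If $|S|<4k$, or if some addition increases $\tilde f$ by at least $1/4$, make the best addition. Otherwise make the best exchange of one element of $S$ for one outside $S$. Both choices use $\tilde f$.
\end{enumerate}
A run is discarded if it needs more than $1+14k\ln(40k/\eps)$ exchanges or if an exchange leads to zero volume.

The parameter $\mu$ is a guess for
\begin{equation}\label{eq:lambda}
\lambda=\max\Big\{1,\ \max_{\emptyset\neq U\subseteq V}\frac{f(U)-f^*}{|U|}\Big\},
\end{equation}
which measures how much an actuator is worth beyond the target.

\begin{lemma}\label{lem:compress}
Let $f(\emptyset)<f^*\leq f(O)$, $|O|=k$ and $\lambda\leq\mu\leq2\lambda$. If $x\geq\Psi(4\rho x^2)+57$, the run returns an accepted set that is smaller than $R$.
\end{lemma}
\begin{proof}
Put $H=4\rho x^2$.

\emph{1) Weakening.}
The degree of $P$ in the variables of $R$ is at most $\min\{n,r|R|\}\leq\rho xk$, and $\ln(1/\delta)\leq3x\mu$. Therefore
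\[
F(\delta\one_R)\geq f(R)-3\rho x^2k\mu\geq f^*-Hk\mu .
\]

\emph{2) Covering.}
Move $\delta W_a$, or $\delta K_a$, into the installed part for each $a\in R$, and scale these candidates by $1-\delta$. This is another instance of the same model, in which $O$ still has value at least $f^*$. Step 2 runs the greedy algorithm on it with evaluated values.

As long as the step continues, $f^*-F(z)>k\mu\geq1$. By \eqref{eq:weak} the best gain is then at least $1/(eM)\geq2\eta M$, so the choices are near-greedy. Lemma~\ref{lem:greedy}(a), applied to any near-greedy continuation of these choices, shows that the step ends with
\[
|G|\leq k\Psi(H)\leq xk,\qquad F(z)\geq f^*-3k\mu .
\]

\emph{3) Rounding.}
Since $P$ is convex in $z_a$,
\[
P(z)\leq P(z^0)+\delta P(z^1)\leq\Big(1+\frac1x\Big)\max\Big\{P(z^0),\frac{P(z^1)}{\theta}\Big\}.
\]
Each rounding therefore lowers $F(z)-|J|\ln\theta$ by at most $1/x+2\eta$. The total loss is at most $k+1\leq2k\mu$, so
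\begin{equation}\label{eq:rounded}
f(G\cup J)\geq f^*-5k\mu+(x+1)\mu|J| .
\end{equation}
On the other hand, $f(G\cup J)\leq f^*+\mu(|G|+|J|)$ by \eqref{eq:lambda}. Hence $x|J|\leq5k+|G|$, and so $|J|\leq6k$.

\emph{4) Exchanges.}
Suppose that step 4 makes an exchange at a set $S$ with finite $f(S)$. Then $|S|\geq4k$ and $g=g(S)\leq1/4+2\eta\leq0.27$. By concavity,
\[
0<f(O)-f(S)\leq\sum_{o\in O\setminus S}\partial_oF(\one_S)-\sum_{a\in S\setminus O}\partial_aF(\one_S).
\]
Each term of the first sum is at most $e^g-1$ by \eqref{eq:line}, and $|S\setminus O|\geq4|O\setminus S|$. So some $a\in S$ satisfies
\[
\partial_aF(\one_S)\leq(e^g-1)/4\leq0.29g .
\]
Let $S'=S\setminus\{a\}$ and $\ell=f(S)-f(S')$. Convexity of $P$ in $z_a$ gives $1-e^{-\ell}\leq\partial_aF(\one_S)$. Thus $\ell$ is finite and $e^\ell\leq1+0.32g$.

Let $b$ attain the gain $g$ at $S$, and put $g'=f(S'\cup\{b\})-f(S')$. Concavity at $\one_{S'}$ and \eqref{eq:line} give
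\[
g\leq f(S\cup\{b\})-f(S')\leq(e^\ell-1)+(e^{g'}-1),
\]
so $e^{g'}\geq1+0.68g$. Exchanging $a$ for $b$ therefore gains
\[
g'-\ell\geq\ln\frac{1+0.68g}{1+0.32g}\geq\frac{0.36g}{1+0.68g}\geq0.3g .
\]
By \eqref{eq:weak}, $g\geq(f^*-f(S))/(ek)\geq\eps/(4eM)$. As $M\geq4$ here, $2\eta\leq0.1g$. The exchange actually made thus gains at least $g/5\geq(f^*-f(S))/(14k)$.

\emph{5) Counting.}
We have shown that $f(S)$ never decreases in step 4. By \eqref{eq:rounded} it starts at or above $f^*-5k\mu$.

If $\lambda>1$, apply \eqref{eq:weak} to the maximizing set in \eqref{eq:lambda}. This gives $g(S)\geq\lambda/e$ as long as $S$ is not accepted. Then no exchange occurs, and each addition gains at least $\lambda/e-2\eta\geq\lambda/5$.

If $\lambda=1$, each addition made with $|S|\geq4k$ gains at least $1/4-2\eta\geq\lambda/5$. The gap $f^*-f(S)$ is initially at most $10k$, and each exchange multiplies it by at most $1-1/(14k)$. It exceeds $\eps/4$ until acceptance, so the run is not discarded.

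In both cases $\lambda/5\geq\mu/10$, so at most $50k$ additions are made with $|S|\geq4k$. The returned set has size at most
\[
\max\{4k,|G|+|J|\}+50k\leq k(\Psi(H)+56),
\]
which is at most $k(x-1)<|R|$.
\end{proof}

\textit{Proof of Theorem \ref{thm:general}:}
If $\emptyset$ is accepted, return it. Otherwise $f(\emptyset)<f^*$. Let $\Delta=f(V)-f^*$ and $\bar\Delta=\max\{1,\tilde f(V)-f^*+1\}$. From $\max\{1,\Delta/M\}\leq\lambda\leq\max\{1,\Delta\}$ we get $\bar\Delta/(3M)\leq\lambda\leq\bar\Delta$.

Start with $R=V$. Perform a compression run for each $k\leq|R|$ and each power of two $\mu\geq1$ in $[\bar\Delta/(3M),2\bar\Delta]$. If some run returns a smaller accepted set, replace $R$ by it and repeat. Otherwise return $R$. There are at most $M$ rounds, each with $O(M\ln M)$ runs, which gives the bound on the number of evaluations.

Let $O$ and $k$ be as in the theorem, and suppose that the final set has $|R|>k$. One run in the last round used this $k$ and some $\mu\in[\lambda,2\lambda]$. It did not reduce $R$, so Lemma~\ref{lem:compress} gives
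\[
x<\ln(4\rho x^2)+3\ln\ln(4\rho x^2)+93 .
\]
This first implies $x=O(\ln\rho)$. Substituting that bound on the right gives $x\leq\ln\rho+5\ln\ln\rho+c_1$. Since $|R|\leq xk$, the theorem follows. \hfill$\blacksquare$

\begin{corollary}\label{cor:poly}
Let $v_k=\max_{|O|=k}P(\one_O)>0$.
\begin{itemize}
\item[(a)] In the energy model with rational matrices $W_0$ and $W_a$, a set with $\det W_S\geq v_k$ and $|S|\leq N(k)$ can be found in deterministic polynomial time. This includes stable systems with rational $A$, $B_0$ and $b_a$.
\item[(b)] Consider the convex model for a discrete time system with rational data, where each input sequence lies in a rational polytope given by explicit inequalities. A randomized algorithm finds, with probability at least $2/3$, a set with $\vol K_S\geq e^{-2\eps}v_k$ and $|S|\leq N(k)$. Its running time is polynomial in the input size and $1/\eps$.
\end{itemize}
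\end{corollary}
\begin{proof}
In both cases the logarithms of all positive values $P(\one_S)$ are polynomially bounded in the input size. For targets in this range, so is $\mu$, and every queried vector $z$ has polynomial bit length.

(a) The Lyapunov equation gives rational Gramians of polynomial bit length. Scale all matrices to be integral. For an integer target $v$, the choice $\eps=1/(2v)$ gives $\det W_S\geq v$, and $\ln(P(z)/v)$ can be computed to the required accuracy in polynomial time. Call $v$ successful if the returned set has size at most $N(k)$. Every $v\leq v_k$ is successful. Bisection finds a successful $v$ such that $v+1$ is unsuccessful or exceeds $\det W_V$. This $v$ is at least $v_k$.

(b) Each set $K_0+\sum_az_aK_a$ is a linear image of a rational polytope. Linear programming decides membership, detects an empty interior, and otherwise supplies inner and outer balls. The algorithm of \cite{dfk} then estimates the volume to relative error $\eta/2$ in time polynomial in the input size and $1/\eta$, with failure probability that can be made exponentially small. Run Theorem~\ref{thm:general} on a geometric grid of targets with ratio at most $e^\eps$, skipping those for which $V$ is not accepted. Return the result for the largest successful target.
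\end{proof}

\subsection{Limits of Efficient Algorithms}
Both leading terms are forced by set cover. The reduction follows the idea of \cite{olshevsky14}, with time scales chosen so that all constants are independent of the dimension.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c_2$ with the following property. Fix sufficiently large $r$ and $\kappa$. Unless P${}={}$NP, no polynomial time algorithm performs either of the following tasks in the energy model, even for diagonal $A$.
\begin{itemize}
\item[(a)] Given $k$, $v>0$ and an instance with $W_0=0$ and ranks at most $r$, in which some set of size $k$ has determinant at least $v$, find $S$ with $\det W_S>0$ and
\[
|S|\leq k(\ln r-c_2\ln\ln r).
\]
\item[(b)] Given $k$, $v>0$ and an instance with $W_0\succ0$, in which some $\kappa$-bounded set of size $k$ has determinant at least $v$, find $S$ with $\det W_S\geq v$ and
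\[
|S|\leq k(\ln\ln\kappa-c_2\ln\ln\ln\kappa).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Trevisan \cite{trevisan} proved that there is a constant $c_0$ such that, for every sufficiently large fixed $r$, set cover with sets of size at most $r$ is NP-hard to approximate within $\ln r-c_0\ln\ln r$. Take such an instance on $\{1,\dots,n\}$, and add all nonempty subsets of its sets. The optimum $k$ is unchanged, and some optimal cover $O$ is now a partition. Also $n\leq rk$. We may try all values of $k$.

Let $A=-\frac12\diag(81,81^2,\dots,81^n)$ and $\beta=(9,9^2,\dots,9^n)^T$. The Gramian $C$ of $\beta$ has entries
\[
C_{ij}=\frac{2\cdot9^{i+j}}{81^i+81^j}\leq2\cdot9^{-|i-j|}.
\]
Its diagonal entries are $1$, and its off-diagonal row sums are at most $1/2$. For any diagonal $D$, the Gramian of $D\beta$ is $DCD$, and therefore
\begin{equation}\label{eq:diagonal}
\tfrac12D^2\preceq DCD\preceq\tfrac32D^2 .
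\end{equation}
Let $D_a$ be the diagonal indicator matrix of the set $a$.

For (a), take $b_a=D_a\beta$ and $v=2^{-n}$. The ranks are at most $r$. By \eqref{eq:diagonal}, $\det W_S\geq v$ if $S$ is a cover, and $\det W_S=0$ otherwise. The claim follows for $c_2\geq c_0$.

For (b), let $\Lambda$ be the largest power of $4$ with $3(1+\Lambda)\leq\kappa$, and use set size $r=\lfloor\ln\Lambda/\ln\ln\Lambda\rfloor$. Take $B_0=\beta$, $b_a=\sqrt\Lambda D_a\beta$ and $v=(\Lambda/2)^n$. By \eqref{eq:diagonal},
\[
\tfrac12\Lambda I\preceq W_O\preceq\tfrac32(1+\Lambda)I\preceq\kappa W_0,
\]
so $O$ is $\kappa$-bounded and $\det W_O\geq v$.

Suppose that $S$ solves the task. Let it cover element $i$ exactly $d_i$ times and leave $u$ elements uncovered. Then
\[
(\Lambda/2)^n\leq(3/2)^n\prod_i(1+\Lambda d_i)\leq(3/2)^n\Lambda^{n-u}e^{r|S|}.
\]
Thus $u\ln\Lambda\leq r(2k+|S|)$, which gives $u\leq2k$ for large $\kappa$. Add one set for each uncovered element. Since $\ln r=\ln\ln\kappa-\ln\ln\ln\kappa+o(1)$, the resulting cover has size at most $k(\ln r-(c_2-2)\ln\ln r)$ for large $\kappa$. The choice $c_2=c_0+2$ proves both parts.
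\end{proof}

Part (a) also holds for amplitude limited inputs. Use discrete time with $A=\diag(1,\dots,n)$, horizon $n$, the limits $|u_a|\leq1$, and the indicator vector of the set $a$ as $b_a$. Then $K_S$ is a zonotope with integer generators. Its volume is at least $1$ if $S$ is a cover, and $0$ otherwise.

\section{Illustrative Examples}

\subsection{Greedy performance on a badly scaled system}\label{sec:bad}
The dependence on $\kappa$ in Theorem~\ref{thm:greedy} cannot be replaced by $\ln n$. Let $n=2m$, arrange the states in a grid with $2$ rows and $m$ columns, and give each state in column $j$ the weight $3^{m-j}$. Use $A$ and $B_0=\beta$ from the preceding proof. There is one candidate for each row and each column. Its input vector is $D\beta$, where $D\succeq0$ is diagonal and $D^2$ has the entry $\exp(\sigma3^{m-j})$ at each of the candidate's states in column $j$, and zero elsewhere.

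By \eqref{eq:diagonal}, $f(S)$ equals $\sigma$ times the total weight covered by $S$, up to an error $O(n)$ that is independent of $\sigma>0$. After columns $1,\dots,j-1$ have been chosen, column $j$ adds weight $2\cdot3^{m-j}$, while a row adds less than $\frac32\cdot3^{m-j}$. For large $\sigma$ the greedy algorithm therefore selects all the columns in order. It needs at least $n/2$ actuators to match the two rows. The two-stage method of \cite{cortesi} behaves in the same way, because the installed system is controllable. Theorem~\ref{thm:general} uses at most $2\ln n+O(\ln\ln n)$ actuators. The gains in this example are doubly exponential in $n$, as Theorem~\ref{thm:greedy} shows they must be.

\subsection{Facility location}
In the nonmetric $k$-median problem, $n$ clients are served from a set $S$ of facilities at cost $c(S)=\sum_j\min_{a\in S}d_{aj}$. Suppose that the $d_{aj}$ are nonnegative integers of polynomial magnitude. Put $W_0=0$ and $W_a=\diag(\Lambda^{-d_{a1}},\dots,\Lambda^{-d_{an}})$ with $\Lambda=M^n+1$. Then
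\[
\Lambda^{-c(S)}\leq\det W_S<\Lambda^{1-c(S)},
\]
so $\det W_S\geq\det W_O$ implies $c(S)\leq c(O)$. For $n\geq3k$, Corollary~\ref{cor:poly}(a) therefore attains the optimal cost of $k$ facilities with overhead at most $\ln(n/k)+O(\ln\ln(n/k))$. For such costs this halves the leading term of the bound in \cite{young}, which holds for arbitrary costs.

\section{Conclusion}
For energy limited inputs, and assuming P${}\neq{}$NP, the best polynomial time overhead for attaining the optimal reachable volume has leading term $\ln\ln\kappa$ in a controllable system with gain ratio $\kappa$, and $\ln r$ when only the rank $r$ of each actuator's Gramian is bounded. The first bound is achieved by the ordinary greedy algorithm. The second incorporates the rank constraint raised in \cite{cortesi} at no leading order cost beyond that of controllability itself. The proofs rest on log-concavity and on submodularity up to a dilation, so the upper bounds extend to individual convex input limits, given a volume oracle and with an extra factor $n$ in $\kappa$.

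The additive constants in our bounds are large and have not been optimized, and the second order terms of the upper and lower bounds do not match. The results concern volume only, and give no guarantee for the average or worst case control energy.

\end{document}
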